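# Someone Is Exposed: A Worst-Case Privacy Frontier for Auctions with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When goods are gross substitutes, a short list of prices certifies that an allocation is efficient. We show that in some markets, finding that allocation nevertheless exposes one bidder almost completely. For every $\varepsilon>0$ and every sufficiently large number of goods, we construct a market with two independent gross substitutes bidders in which the following holds for every nearly efficient bilateral communication protocol, randomized or not. With probability at least $1-\varepsilon$, either the auctioneer learns almost all of the first bidder's valuation, or the first bidder learns almost all of her rival's. When each leak is measured as a share of the information that the competitive equilibria leave hidden, the two shares sum to at least $1-\varepsilon$. A coin toss between two trivial protocols makes them sum to exactly one, so this determines the Privacy Frontier of these markets up to $\varepsilon$. Privacy is information-theoretic throughout.

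**Keywords:** Privacy, Combinatorial Auctions, Gross Substitutes, Price Discovery

**JEL Codes:** D44, D47, D82, D83

## 1. Introduction

A bidder's values for all packages of licenses or contracts amount to her business plan. One argument for dynamic auctions is that they ask for only a small part of this information. Gao and Tang (2025) point out the cost of that economy: an auctioneer who selects his questions according to what he has already heard passes information from one bidder to another. They prove that privacy from the auctioneer and privacy from bidders can conflict, and they call the undominated compromises the Privacy Frontier.

Their impossibility theorem says that something must leak, but not how much. With one good there is an attractive compromise, since the ascending auction tells bidders only their own outcomes and keeps the winner's value from the auctioneer. This paper asks whether a good compromise survives when there are many goods. Can a well-designed auction keep *most* private information from both audiences?

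Gross substitutes is the natural place to hope for one. Competitive equilibria exist (Kelso and Crawford, 1982), dynamic auctions find them (Gul and Stacchetti, 2000; Ausubel, 2006), and polynomial communication suffices (Nisan and Segal, 2006). An auctioneer who happened to know the efficient allocation could confirm it from a few marginal values, telling each bidder nothing but her bundle.

Compare this ideal with two crude procedures for two bidders. In the *sealed-bid* protocol, both report everything, and bidder 1 is fully exposed to the auctioneer. In the *open-book* protocol, the auctioneer shows bidder 2's valuation to bidder 1 and asks her to name the efficient allocation. Now bidder 1 is protected, and bidder 2 is fully exposed to his rival.

Theorem 1 shows that in some gross substitutes markets, no auction does noticeably better than tossing a coin between these two. In almost every run of any nearly efficient protocol, either the auctioneer narrows bidder 1's valuation to a short list, or bidder 1 learns almost all of bidder 2's valuation. The outcome is not to blame. We do not count anything that could be deduced from the efficient allocation together with *all* equilibrium price vectors. Nor do we restrict the number of rounds, the length of messages, the use of randomization, or payments.

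The source of the difficulty is that the auctioneer must ask questions before he knows which ones matter. In our markets, bidder 2 can spare certain packages, and the auctioneer needs to know whether bidder 1 can use them. If he describes a package to her, she learns something about her rival. That is harmless if she ends up buying from the package, because her bundle would have identified it anyway. But whichever package he asks about first, the remaining answers may show that none of it should be traded. If he instead hides the package among many decoys, her answers give away her valuation. Suitable type spaces turn each of these losses into nearly complete exposure.

The theorem is a worst-case, asymptotic statement. The markets are constructed for the purpose, the number of goods is large, and the tolerated welfare loss is a very small constant. As in Gao and Tang, all messages pass through the auctioneer, and there is no trusted mediator or computational hardness assumption. Within that framework, the theorem rules out any general privacy guarantee for efficient auctions of substitutes that improves on the coin toss by a fixed margin.

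Section 2 sets out the model, and Section 3 states the theorem. Section 4 builds the market, and Section 5 explains why every protocol leaks in it. Section 6 discusses earlier work, and Section 7 concludes. Proofs are in the Appendix.

## 2. Model

There is a set $G$ of $m$ indivisible goods, an auctioneer, and two bidders. A valuation is a nondecreasing function $v:2^G\to\mathbb Z_+$ with $v(\emptyset)=0$. Bidder $i$'s valuation $\theta_i$ is drawn from a finite set $\Theta_i$, independently across bidders.

An allocation is described by bidder 1's bundle $T$. Its welfare is $\theta_1(T)+\theta_2(G\setminus T)$. Allowing goods to go unsold would change nothing, since giving them to bidder 2 cannot lower welfare.

A bundle is *demanded* at prices $p\in\mathbb R_+^G$ if it maximizes $v(S)-p(S)$. A valuation satisfies *gross substitutes* if, whenever $S$ is demanded at $p$ and $p'\ge p$, some bundle demanded at $p'$ contains every good of $S$ whose price is unchanged. Call $S'$ a *neighbor* of $S$ if $|S\setminus S'|\le1$ and $|S'\setminus S|\le1$. We use two standard facts.

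- **(G1)** Under gross substitutes, a bundle is demanded if and only if no neighbor gives strictly higher utility (Gul and Stacchetti, 1999, Theorem 1).
- **(G2)** Given a matroid with nonnegative weights, the maximum weight of an independent subset of $S$ is a gross substitutes function of $S$. It remains so after adding a nonnegative additive function (Shioura, 2012; Fujishige and Yang, 2003).

A *competitive equilibrium* is a pair $(T,p)$ such that bidder 1 demands $T$ and bidder 2 demands $G\setminus T$ at $p$. Let $\mathcal E=\mathcal E(\theta_1,\theta_2)$ be the set of all competitive equilibria. Under gross substitutes it is nonempty (Kelso and Crawford, 1982), and its allocations are efficient.

In a *protocol*, the auctioneer exchanges private messages with one bidder at a time. Each of the three parties has an independent private random seed. The length of the protocol and its message sets are finite but otherwise arbitrary. The auctioneer's last message to a bidder states her bundle and any payment.

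The auctioneer's observation $o_A$ consists of his seed and all messages. Bidder 1's observation $o_1$ consists of her valuation, her seed, and her own conversation with the auctioneer. Without seeds this is the model of Gao and Tang, with information sets as questions and actions as replies. We impose no incentive constraints.

A protocol is *$(1-c)$-efficient* if its expected welfare is at least $1-c$ times the expected maximum welfare.

### 2.1 The Privacy Frontier

Write $H$ for entropy and $I$ for mutual information, both in bits. A bidder's *secret* is the uncertainty about her valuation that remains given the other valuation and the whole equilibrium set:
$$R_1=H(\theta_1\mid\theta_2,\mathcal E),\qquad R_2=H(\theta_2\mid\theta_1,\mathcal E).$$

**Definition 1.** When $R_1,R_2>0$, the *leakage shares* of a protocol are
$$\alpha=\frac{I(\theta_1;o_A\mid\theta_2,\mathcal E)}{R_1},\qquad \beta=\frac{I(\theta_2;o_1\mid\theta_1,\mathcal E)}{R_2}.$$

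Thus $\alpha$ is the share of bidder 1's secret that reaches the auctioneer, and $\beta$ is the share of bidder 2's secret that reaches his rival. Both lie in $[0,1]$. We do not charge a protocol for what the auctioneer learns about bidder 2, or for anything bidder 2 learns.

By the Privacy Frontier we mean the lower boundary of the pairs $(\alpha,\beta)$ attainable by efficient protocols. This is a numerical version of Gao and Tang's notion: a protocol that privacy-dominates another in their sense has weakly smaller shares.

### 2.2 Example: Tossing a Coin

Suppose the efficient allocation is always unique, so that $\mathcal E$ determines it. In the sealed-bid protocol, the auctioneer sees $\theta_1$ and bidder 1 sees only her bundle, so $(\alpha,\beta)=(1,0)$. In the open-book protocol, bidder 1 sees $\theta_2$ and the auctioneer sees only $\theta_2$ and the allocation, so $(\alpha,\beta)=(0,1)$.

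The auctioneer can also toss a coin, announce the result, and run the sealed-bid protocol with probability $\lambda$. This is exactly efficient and gives $(\alpha,\beta)=(\lambda,1-\lambda)$.

## 3. Privacy

### 3.1 Markets Where the Coin Toss Is Nearly Optimal

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $K$ be an integer with $m^4\le K\le2^{cm}$. There is a market with $m$ goods and two bidders in which*

- *the valuations are independent, uniformly distributed on their type spaces, gross substitutes, and bounded by $m^4$;*
- *the efficient allocation is unique at every profile;*
- *$|\Theta_1|=2^K$, $R_1\ge K-m^3$, and $R_2\ge cm$;*

*and in which every $(1-c)$-efficient protocol satisfies both of the following.*

*(a) The auctioneer can form a list of at most $m^2$ valuations, and bidder 1 can form a list of at most $2^{\varepsilon R_2}$ valuations, such that with probability at least $1-\varepsilon$ either $\theta_1$ is on the auctioneer's list or $\theta_2$ is on bidder 1's list.*

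*(b) $\alpha+\beta\ge1-\varepsilon$.*

By Section 2.2, the Privacy Frontier of this market lies within $\varepsilon$ of the line $\alpha+\beta=1$. Part (a) adds that intermediate shares can arise only as averages over runs in which someone is exposed.

The freedom in $K$ gives two readings. With $K=m^4$, bidder 1 has only polynomially many bits of private information, so the result does not depend on her type being too long to report. With $K$ near $2^{cm}$, protecting bidder 2 requires exponential disclosure from bidder 1. The second reading yields a statement that mentions no prior.

**Corollary 1.** *There is $c>0$ such that the following holds for all large $m$. Consider a deterministic protocol that is efficient for all pairs of gross substitutes valuations with values in $\{0,\dots,m^4\}$. Suppose each valuation and bundle of bidder 1 are compatible with at most $2^{cm}$ of her observations. Then the auctioneer's partition of type profiles has at least $2^{2^{cm}}$ cells.*

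The hypothesis holds if payments are integers in $[0,m^4]$ and the protocol reveals no unnecessary information to bidders in the sense of Gao and Tang. Their requirement therefore raises the communication needed for efficiency from polynomial to exponential.

### 3.2 Verifying Versus Finding an Equilibrium

Suppose the auctioneer were told the efficient allocation. He could ask each bidder for her values on the neighbors of her bundle. By (G1), the answers determine $\mathcal E$ and prove efficiency. They take at most $m^3$ bits, a vanishing share of $R_1$, and the questions tell each bidder only her bundle. Verification thus attains $(\alpha,\beta)\approx(0,0)$ in the market of Theorem 1. Essentially the whole cost is that of finding the equilibrium.

For the same reason, the theorem cannot be read off from the indistinguishable corners condition of Gao and Tang. Take the outcome to be the allocation. If two valuations of bidder 1 agree on the neighbors of $T$, then $T$ is efficient for them against exactly the same rivals. They never form a violating corner at $T$. That test forces the disclosure of at most $m^3$ bits, however large $K$ is.

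## 4. The Market

### 4.1 A Grid with No Safe First Question

Consider a $4\times4$ grid with cells numbered $e=0,\dots,15$. A *pattern* is a vector $b\in\{0,1\}^{16}$. Let $Q(b)$ be the set of real vectors $y$ with $0\le y_e\le3-b_e$ and with every row sum and column sum at most $9$. Think of $y_e$ as the volume of trade in cell $e$. The objective is $w\cdot y$, where $w_e=4^{16}+4^e$.

Let $b^{e}$ be the pattern with ones in exactly the nine cells outside the row and column of $e$. When $e$ is the top left cell, the capacities and optimal volumes are
$$\begin{pmatrix}3&3&3&3\\3&2&2&2\\3&2&2&2\\3&2&2&2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&3&3&3\\3&2&2&2\\3&2&2&2\\3&2&2&2\end{pmatrix}.$$
Small reductions in capacity elsewhere shut down cell $e$ entirely. This can happen to any cell, including the one the auctioneer asks about first.

**Lemma 1.** *For every pattern $b$, the function $w\cdot y$ has a unique maximizer $g(b)$ on $Q(b)$, and it is integral. If $y\in Q(b)$ and $w\cdot y\ge w\cdot g(b)-1/10$, then $y\ge0.9\,g(b)$. Finally, $g(b^e)$ equals $0$ at $e$ and $3$ at the other cells of the column of $e$.*

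Call a cell *active* if $g_e(b)>0$ and *idle* otherwise. Put $\rho=2^{-16}$, and let $\kappa$ be the expected number of active cells under a uniform pattern. Lemma 1 gives $\kappa\le16-\rho$.

### 4.2 Valuations

Fix $\varepsilon$, and set
$$\delta=\frac{\varepsilon}{200},\quad \eta=\frac{\delta\rho^2}{100},\quad L=\left\lceil\frac{2^{13}}{(\delta\rho)^3}\right\rceil,\quad M=16L,\quad r=\left\lfloor\frac{m}{768M}\right\rfloor,\quad N=2^r.$$
From now on $m$ is sufficiently large given $\varepsilon$. In particular, $r\ge20$ and $m\le1536Mr$.

The market consists of $L$ grids, with $M$ cells in all. Each cell contains $768r$ goods, and any remaining goods are *leftovers*. Write $T_e$ for the part of a bundle $T$ in cell $e$.

In each cell fix $N$ *packages* $F_1,\dots,F_N$ of $3r$ goods, any two of which share at most $r/2$ goods. To see that these exist, identify the cell's goods with $[3r]\times[256]$ and use graphs of words in $[256]^{3r}$. The fraction of words agreeing with a given word in more than $r/2$ positions is at most $2^{3r}256^{-r/2}=2^{-r}$. A greedy choice therefore yields $N$ words.

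**Bidder 1.** An *entry* is a pair $(e,x)$ of a cell and a package number. Bidder 1's type is a *table* $z$ that assigns a bit to each entry. A bit of one means that she can use only about two thirds of that package.

A set $T$ is *usable* if it contains no leftovers, contains at most $9r$ goods in each row of each grid, and in each cell satisfies
$$|T_e|\le3r,\qquad |T_e\cap F_x|\le2r-1\ \text{ whenever }z(e,x)=1.$$
Number the goods $1,\dots,m$. Good $j$ in cell $e$ has weight $\omega(j)=m^2w_e+j$, where $w_e$ refers to the cell's position in its grid. All weights are at most $\bar\omega=2\cdot4^{16}m^2$. Her valuation is
$$v_z(T)=\max\{|S|+\omega(S):S\subseteq T,\ S\text{ usable}\}.$$

**Bidder 2.** His type is a vector $X\in[N]^M$ of *addresses*, which identifies in each cell the package he can spare.

A set $T$ is *spare* if it contains no leftovers, contains at most $9r$ goods in each column of each grid, and satisfies $|T_e\setminus F_{X_e}|\le1$ in each cell. Let $d_X(T)$ be the least number of goods whose removal makes $T$ spare. His valuation is
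$$u_X(S)=|S|+2\bar\omega\,\bigl(d_X(G)-d_X(G\setminus S)\bigr).$$

**Lemma 2.** *The functions $v_z$ and $u_X$ are gross substitutes valuations bounded by $3\bar\omega m\le m^4$. Distinct tables, and distinct address vectors, give distinct valuations.*

Call $(e,X_e)$ the *true entry* of cell $e$. The bits of $z$ at the sixteen true entries of grid $\ell$ form its pattern $B_\ell$. This pattern determines which of its cells are active.

Say that $T$ *serves* grid $\ell$ if no reallocation of the goods in that grid raises welfare by more than $rm^2/20$.

**Lemma 3.**

*(a) The efficient bundle $T^*$ is unique. It has $r\,g_e(B_\ell)$ goods in cell $e$ of grid $\ell$, and it depends only on the patterns and the addresses of active cells.*

*(b) If $T$ serves a grid and $e$ is an active cell of that grid, then $X_e$ is the only $x$ with $|T_e\setminus F_x|\le r/10$.*

*(c) For every $T$ and $\ell$ there is a pattern $b$ such that $T$ fails to serve grid $\ell$ at every profile with $B_\ell=b$.*

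*(d) A $(1-c)$-efficient protocol leaves at most $CcL$ grids unserved in expectation, where $C$ is an absolute constant.*

The allocation thus identifies the addresses of active cells. Prices add nothing about the other addresses. Because bidder 2 can spare one arbitrary good in each cell, his marginal values in an idle cell do not depend on its address.

**Lemma 4.** *The set $\mathcal E$ is determined by $z$, the patterns, and the addresses of active cells. It determines the active cells and their addresses. It takes at most $2^{m^3}$ values.*

### 4.3 Type Spaces

About $\kappa L$ cells will be active. We give bidder 2 slightly more than $\kappa L$ addresses' worth of information, spread so that any sufficient amount of information about individual addresses nearly identifies his type. Put
$$D=(\kappa+\rho/4)L<M,\qquad R=\rho Lr/4.$$
Our choice of $L$ ensures $3r\le\delta R$. A *box* is a product of $M$ subsets of $[N]$, and its *density* is its size divided by $N^M$.

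**Lemma 5.** *There is a set $\mathcal C\subseteq[N]^M$ with $|\mathcal C|\ge N^D/2$ that meets every box of density at most $N^{-D}$ in at most $2MN$ points.*

For bidder 1 we want a family of tables such that anyone who can predict many entries must nearly know the table. Put
$$k=\lfloor m^{3/2}\rfloor,\qquad s=\lceil32K/\eta^2\rceil.$$
For a set $J$ of entries, let $\chi_J(z)=(-1)^{\sum_{(e,x)\in J}z(e,x)}$. A sequence $J_1,J_2,\dots$ of sets of at most $32$ entries is *fresh* if each set contains an entry lying in no earlier set. A nonnegative vector $\mu$ indexed by tables is *diffuse* if its coordinates sum to at most $1$ and each is at most $1/k$.

**Lemma 6.** *If $m^4\le K\le N^{1/8}$, there is a set $\mathcal Z$ of $2^K$ tables with the following properties.*

*(a) For $z$ uniform on $\mathcal Z$, the bits at any $M$ or fewer distinct entries are within total variation distance $\eta/2$ of uniform.*

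*(b) For every diffuse $\mu$ on $\mathcal Z$ and every fresh sequence of length at most $s$,*
$$\sum_i\Bigl|\sum_{z\in\mathcal Z}\mu(z)\chi_{J_i}(z)\Bigr|\le\frac{\eta s}{2}.$$

The market of Theorem 1 draws $z$ uniformly from $\mathcal Z$ and, independently, $X$ uniformly from $\mathcal C$. The next lemma measures the two secrets. Here $\Pr(z\mid\cdot)$ and $\Pr(X\mid\cdot)$ denote conditional probabilities of the realized types.

**Lemma 7.**

*(a) Except with probability $\delta\rho/64$, the number of active cells is within $\delta\rho L$ of $\kappa L$.*

*(b) $K-m^3\le R_1\le K$. Except with probability $2^{-m^3}$, we have $\Pr(z\mid X,\mathcal E)\le2^{-(K-2m^3)}$.*

*(c) $R/2\le R_2\le(1+6\delta)R$. Except with probability $\delta$, we have $\Pr(X\mid z,\mathcal E)\le2^{-(1-5\delta)R}$.*

## 5. Why Every Protocol Leaks

A protocol need not ask about packages one at a time. It may send noisy hints, ask about combinations of entries, or release information very gradually. We therefore follow the beliefs that the conversation induces.

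Let $h_t$ be the first $t$ messages between the auctioneer and bidder 1, padded with blanks to a common final length $\bar t$. Let $Y$ consist of $X$ and the seeds of the auctioneer and bidder 2. Each message to bidder 1 is a function of $Y$ and the preceding conversation. Each message from her is a function of $z$, her seed, and the preceding conversation.

The inputs that produce a given $h_t$ therefore form a product set. This gives the usual rectangle property.

- **(R)** Given $h_t$, the variables $z$ and $Y$ are independent. A message from the auctioneer does not change the conditional law of $z$, and a message from bidder 1 does not change that of $Y$.

**Definition 2.** A table $z'$ is *exposed* by time $t$ if $\Pr(z=z'\mid h_{t'})>1/k$ for some $t'\le t$. An entry $(e,x)$ is *named* by time $t$ if $\Pr(X_e=x\mid h_{t'})>N^{-1/4}$ for some $t'\le t$.

Both notions depend only on the conversation. When no time is mentioned, we mean $\bar t$.

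Posterior probabilities are nonnegative martingales. Summing Doob's maximal inequality over the possible values shows that, in expectation, at most $k$ tables are exposed and at most $N^{1/4}$ entries are named in each cell.

Call a cell *wasted* if it is idle and its true entry is named. A wasted cell tells bidder 1 something that the equilibrium would have hidden. The following lemma is the main step of the argument.

**Lemma 8.** *In any protocol, with probability at least $1-2\delta$, either the true table is exposed, or at least $3\rho L/4$ grids are unserved or contain a wasted cell.*

The idea is that while the true table is unexposed, the auctioneer can predict bits only at entries that have been named. When a true entry of a grid is first named, say in cell $e$, that grid's pattern is therefore still nearly uniform. With probability about $\rho$ it equals $b^e$, and the cell is wasted. If no true entry of the grid is ever named, he must guess its allocation, and he fails with probability at least about $\rho$.

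A nearly efficient protocol leaves few grids unserved. So unless the true table is exposed, bidder 1 learns about $\kappa L$ addresses from her bundle. She also learns at least half the bits of about $3\rho L/4$ more from wasted cells. Together these exceed $D$ addresses, and Lemma 5 leaves her with a short list.

## 6. Related Literature

The model and the question come from Gao and Tang (2025). They build on the contextual privacy of Haupt and Hitzig (2021) and on unconditional privacy (Chor and Kushilevitz, 1991; Kushilevitz, 1992; Brandt and Sandholm, 2008). Milgrom and Segal (2020) study the privacy of winners in clock auctions. Feigenbaum, Jaggard and Schapira (2014) quantify departures from perfect privacy, and Ada et al. (2014) prove a tradeoff between privacy and protocol length for the single-good Vickrey auction. In Theorem 1, length is free and does not help.

The theory of informational efficiency shows that prices are an economical way to verify an allocation (Mount and Reiter, 1974; Nisan and Segal, 2006; Segal, 2007). Jordan (1987) shows that locally stable adjustment can require larger messages than verification does. Theorem 1 gives a gap between verification and discovery in terms of who learns what, for arbitrary finite bilateral protocols.

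Among results on gross substitutes, the closest we know is that of Dobzinski, Nisan and Oren (2019, Proposition B.1 of the arXiv version). They show that exactly efficient *simultaneous* protocols need superpolynomial messages. Corollary 1 allows unlimited interaction and limits only what a bidder learns. Hsu et al. (2016) obtain approximately efficient, jointly differentially private allocations when goods are in large supply. Their guarantee limits what other bidders learn and relies on a trusted administrator.

In communication complexity, it is known that retrieving an entry of a table forces one side to reveal a great deal (Chor et al., 1998; Jain, Radhakrishnan and Sen, 2009). Grossman et al. (2026) characterize the decision problems for which one party must nearly learn the other's input. Their criterion is that every accepting rectangle has a short side. In our market, the outcome typically has a certificate that preserves almost all of both secrets, so the proof must use the order in which information arrives. Göös, Pitassi and Watson (2018) establish an analogous gap between protocols and certificates for communication length.

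Several tools are borrowed.

- The matroid in each cell is an elementary split matroid (Joswig and Schröter, 2017; Bérczi et al., 2023). Balcan and Harvey (2018) used matroids to encode large tables in gross substitutes valuations.
- Lemma 5 is a random-coding bound for list recovery (see Guruswami and Indyk, 2001). Placing the rate of the code between what two observers learn follows Wyner (1975).
- Lemma 6 adapts the probabilistic construction of randomness extractors (Chor and Goldreich, 1988).
- Treating a concentrated belief as a query comes from lifting theorems (Raz and McKenzie, 1999; Göös, Pitassi and Watson, 2020). Those theorems assume a bound on communication, which is not available for Lemma 8.

## 7. Conclusion

Gross substitutes guarantees that equilibrium prices exist and can be found with little communication. It does not guarantee that they can be found discreetly. In the markets constructed here, a designer who insists on near efficiency and bilateral communication can essentially only decide who is exposed, and how often. A better guarantee requires narrower preferences or priors, a loss of welfare, or tools outside the model, such as cryptography.

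Two questions remain open. Our type spaces are random codes, and we do not know the frontier for the priors common in applied work. We also do not know how much welfare must be given up before both secrets can be kept. The proof shows only that the loss is a positive constant fraction.

## Appendix: Omitted Proofs

### The Market

#### PROOF OF LEMMA 1

The constraint matrix of $Q(b)$ is totally unimodular, so its vertices lie in $\{0,1,2,3\}^{16}$. At a vertex,
$$w\cdot y=4^{16}\sum_ey_e+\sum_e4^ey_e,$$
and the second sum is a base-four numeral smaller than $4^{16}$. Distinct vertices therefore have distinct integer values, and a larger total volume gives a larger value. So the maximizer is a unique vertex, and it maximizes total volume.

Write any $y\in Q(b)$ as a convex combination of vertices. Every vertex other than $g(b)$ loses at least $1$. If $y$ loses at most $1/10$, the weight on $g(b)$ is at least $0.9$, and hence $y\ge0.9\,g(b)$.

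Under $b^e$, the volumes displayed in Section 4.1, suitably permuted, are feasible and total $36$. Every row of $g(b^e)$ therefore sums to $9$. The three rows avoiding $e$ have capacity exactly $9$, so their cells in the column of $e$ carry $3$ each. This fills the column and forces $g_e(b^e)=0$. ∎

#### PROOF OF LEMMA 2

We first check that the usable subsets of one cell $e$ form a matroid. They are closed under taking subsets. Let $S$ and $S'$ be usable with $|S|<|S'|$.

Call $F_x$ tight if $z(e,x)=1$ and $|S\cap F_x|=2r-1$. Two tight packages would give $|S|\ge2(2r-1)-r/2>3r$, so at most one is tight. If none is, any good of $S'\setminus S$ can be added to $S$. If $F_x$ is tight, then
$$|S'\setminus F_x|\ge|S'|-(2r-1)>|S\setminus F_x|,$$
and a good of $S'\setminus(S\cup F_x)$ can be added.

Direct sums and truncations preserve matroids, so the usable subsets of $G$ form a matroid in which leftovers are loops. Thus $v_z$ is a weighted rank function.

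The spare sets form a laminar matroid, and $d_X(T)$ is $|T|$ minus the rank of $T$. Hence $d_X(G)-d_X(G\setminus S)$ is the rank of $S$ in the dual matroid. By (G2), both valuations satisfy gross substitutes. The bound on their values is immediate.

Finally, the package $F_x$ of cell $e$ is usable exactly when $z(e,x)=0$, and it is spare exactly when $x=X_e$. So the valuations determine $z$ and $X$. ∎

#### PROOF OF LEMMA 3

The number $d_X(G)=m-36rL$ does not depend on $X$. Up to a constant, the welfare of $T$ is therefore
$$W(T)=v_z(T)-|T|-2\bar\omega\,d_X(T).$$
This is a sum of separate terms for the grids and the leftovers. Each leftover in $T$ contributes a negative amount. For (a)–(c) we may thus suppose that $T$ lies in a single grid, with pattern $b$.

Call a set *tradable* if it is usable and spare. A tradable set $S$ has $W(S)=\omega(S)$. Given $T$, let $S'\subseteq T$ attain $v_z(T)$, and let $S$ be a largest spare subset of $S'$. Then $S$ is tradable, and $|S'\setminus S|=d_X(S')\le d_X(T)$. Consequently
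$$W(T)\le\omega(S)-|T\setminus S'|-\bar\omega\,d_X(T).\tag{1}$$

**(a)** If $T$ is not tradable, (1) gives $W(T)<W(S)$. So every optimum is tradable.

In each cell, a spare set meets a package other than $F_{X_e}$ in at most $r/2+1\le2r-1$ goods. Only the true entries therefore affect tradability. A tradable set can have up to $3r$ goods in cell $e$ if $b_e=0$, and up to $(2r-1)+1=2r$ goods if $b_e=1$. The vectors $(|S_e|)_e$ of tradable sets are thus exactly the integer points of $rQ(b)$. Moreover,
$$0\le\omega(S)-m^2\sum_ew_e|S_e|<m^2.\tag{2}$$
By Lemma 1, an optimum has $|S_e|=r\,g_e(b)$ in every cell.

Given these sizes, the admissible sets $S_e$ are the bases of a truncated partition matroid determined by $b_e$, $X_e$ and $g_e(b)$. The weights are distinct, so the best base is unique. In an idle cell it is empty.

**(b)** Suppose $T$ serves the grid. By (1), $d_X(T)\le r/20$, and $\omega(S)$ is within $rm^2/20$ of the optimum. By (2), the vector $y=(|S_e|/r)_e$ satisfies
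$$w\cdot y\ge w\cdot g(b)-\tfrac1{20}-\tfrac1r\ge w\cdot g(b)-\tfrac1{10}.$$
Lemma 1 and the bound on $d_X(T)$ now give
$$|T_e|\ge0.9\,r\,g_e(b),\qquad|T_e\setminus F_{X_e}|\le r/10,\qquad\text{each column of }T\text{ has fewer than }10r\text{ goods}.\tag{3}$$
If two packages each missed at most $r/10$ goods of $T_e$ in an active cell, they would share at least $0.7r$ goods. This is impossible.

**(c)** Take two cells $e$ and $e'$ in the same column. Suppose $T$ serves the grid at some profile with pattern $b^e$, and also at some profile with pattern $b^{e'}$. By (3) and Lemma 1, it has at least $2.7r$ goods in all four cells of that column. This contradicts the column bound in (3). So one of the two patterns has the required property.

**(d)** Maximum welfare is at most $6\bar\omega m$, and each unserved grid loses more than $rm^2/20$. The expected number of unserved grids is therefore at most $120\,c\,\bar\omega/(rm)$. Since $\bar\omega=2\cdot4^{16}m^2$ and $m/r\le1536\cdot16L$, this is at most $CcL$ for an absolute constant $C$. ∎

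#### PROOF OF LEMMA 4

Every equilibrium has allocation $T^*$. By (G1), $\mathcal E$ is determined by $T^*$ together with the numbers $v_z(T)$ and $u_X(G\setminus T)$ for the neighbors $T$ of $T^*$. These data take at most $m+2(m+1)^2\log_2(m^4+1)\le m^3$ bits.

A neighbor of $T^*$ has at most one good in each idle cell. Whether one of its subsets is spare therefore does not depend on idle addresses. Together with Lemma 3(a), this proves the first claim.

Conversely, $\mathcal E$ is nonempty and so determines $T^*$. The active cells are those in which $T^*$ is nonempty, and Lemma 3(b) gives their addresses. ∎

#### PROOF OF LEMMA 5

Include each point of $[N]^M$ independently with probability $N^{D-M}$. By Chebyshev's inequality, fewer than $N^D/2$ points are included with probability at most $4N^{-D}$.

A box of density at most $N^{-D}$ contains at most one included point in expectation. It therefore contains $2MN$ or more with probability at most $1/(2MN)!\le2^{1-2MN}$. There are at most $2^{MN}$ boxes, so the total probability of failure is less than one. ∎

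#### PROOF OF LEMMA 6

Draw $2^K$ tables $Z_1,Z_2,\dots$ independently and uniformly. Two of them coincide with probability at most $2^{2K-MN}$, which tends to zero.

For (a), there are at most $(MN+1)^M$ sets of entries, and at most $2^{2^M}$ events concerning the bits of each set. By Hoeffding's inequality, the empirical frequency of an event exceeds its uniform probability by more than $\eta/2$ with probability at most $\exp(-\eta^22^K/2)$. The union bound tends to zero because $K\ge m^4$.

For (b), fix a set $A$ of at most $k$ indices, a fresh sequence of length at most $s$, and signs $\sigma_i\in\{\pm1\}$. Freshness makes the parities linearly independent over $\mathbb F_2$. Hence
$$\sum_{a\in A}\sum_i\sigma_i\chi_{J_i}(Z_a)$$
is a sum of at most $ks$ independent uniform signs. It exceeds $\eta ks/2$ with probability at most $\exp(-\eta^2ks/8)$.

There are at most $2^{2Kk}$ choices of $A$, and at most $\bigl(2(MN+1)^{32}\bigr)^s\le2^{33ms}$ choices of sequence and signs. The definition of $s$ gives $\eta^2ks/16\ge2Kk$. Since $k/m\to\infty$, we also have $\eta^2ks/16\ge33ms$. So this union bound tends to zero as well.

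This proves (b) for the vectors $\mathbf 1_A/k$ with $|A|\le k$. They are the vertices of the polytope of diffuse vectors, and the left side of (b) is convex in $\mu$. ∎

#### PROOF OF LEMMA 7

**(a)** Under exactly uniform patterns, the number of active cells is a sum of $L$ independent variables with mean $\kappa$ and variance at most $64$. Chebyshev's inequality bounds the probability of the stated deviation by $64/(\delta^2\rho^2L)\le\delta\rho/128$. Lemma 6(a), applied for each $X$, adds at most $\eta/2\le\delta\rho/128$.

**(b)** We have $R_1=K-H(\mathcal E\mid X)$, and Lemma 4 gives the bounds on $R_1$.

For fixed $X$, the value of $\mathcal E$ divides $\mathcal Z$ into at most $2^{m^3}$ classes, and $z$ is uniform on its class. The classes with fewer than $2^{K-2m^3}$ members have total probability at most $2^{-m^3}$.

**(c)** Given $(z,\mathcal E)$, the vector $X$ is uniform on a class of vectors that agree on the active cells.

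Suppose there are $a\ge\kappa L-\delta\rho L$ active cells. By fixing further coordinates if necessary, we can cover the class with $N^{\max\{\lceil D\rceil-a,0\}}$ boxes of density at most $N^{-D}$. By Lemma 5, the logarithm of its size is at most
$$R+4\delta R+2r+\log_2(2M)\le(1+5\delta)R.$$
In the remaining case it is at most $Mr=64R/\rho$. Part (a) then gives $R_2\le(1+6\delta)R$.

For the other direction, fix $z$. By Lemma 4, at most $2^MN^{\kappa L+\delta\rho L}$ classes have at most $\kappa L+\delta\rho L$ active cells. Those among them with fewer than $2^{(1-5\delta)R}$ members have total probability at most
$$\frac{2^MN^{\kappa L+\delta\rho L}\,2^{(1-5\delta)R}}{N^D/2}=2^{M+1-\delta R},$$
which tends to zero. With (a), this proves the bound on $\Pr(X\mid z,\mathcal E)$. It follows that $R_2\ge(1-\delta)(1-5\delta)R\ge R/2$. ∎

### Why Every Protocol Leaks

#### PROOF OF LEMMA 8

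Let $U_t$ be the event that the true table is not exposed by time $t$. The vector $\mu_t(z')=\Pr(z=z',\,U_t\mid h_t)$ is diffuse. By (R), it changes only when bidder 1 speaks. Put
$$\operatorname{bias}_t(J)=\sum_{z'}\mu_t(z')\chi_J(z')=\mathbb E\bigl[\chi_J(z)\mathbf 1_{U_t}\mid h_t\bigr].$$

**Step 1: Marking predictable entries.** Initially no entry is marked. After each message from bidder 1, repeat the following *marking step* for as long as possible. Take the first set $J$, in a fixed order, that has at most $32$ entries, contains an unmarked entry, and has $|\operatorname{bias}_t(J)|>\eta$. Mark all its entries.

The marks depend only on the conversation. At every time $t$, once marking is complete,
$$|\operatorname{bias}_t(J)|\le\eta\quad\text{whenever }|J|\le32\text{ and }J\text{ contains an unmarked entry}.\tag{4}$$
At time zero this follows from Lemma 6(a), since no table is yet exposed. At later times it holds by construction.

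**Step 2: There are few marking steps.** Let the steps use the sets $J_1,\dots,J_\nu$ at times $t_1\le\dots\le t_\nu$. This sequence is fresh. Let $\sigma_i$ be the sign of $\operatorname{bias}_{t_i}(J_i)$. Conditioning each term on $h_{t_i}$ gives
$$\eta\,\mathbb E\nu\le\mathbb E\sum_{i\le\nu}\sigma_i\chi_{J_i}(z)\mathbf 1_{U_{t_i}}.\tag{5}$$

Divide the steps into consecutive batches of $s$. A batch *closes* at the time of its $s$th step, or at $\bar t$ if it is never completed. Let $t_i'$ be the closing time of the batch containing step $i$.

Replace $U_{t_i}$ by $U_{t_i'}$ in (5). A term changes by at most one, and only if the true table is first exposed during $(t_i,t_i']$. These intervals are disjoint for steps in different batches. So in every run at most $s$ terms change.

A closing time is a stopping time of the conversation, and the sets and signs of the batch are known at that time. Given the conversation up to the closing time, Lemma 6(b) bounds the expected sum of the batch's modified terms by $\eta s/2$. There are at most $1+\nu/s$ nonempty batches. Hence
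$$\eta\,\mathbb E\nu\le s+\frac\eta2\,(s+\mathbb E\nu),$$
and so $\mathbb E\nu\le3s/\eta$.

**Step 3: True entries are rarely marked before they are named.** Say that an *accident* occurs at time $t$ if a marking step at that time includes a true entry that is not named by time $t$.

Given $h_t$, each unnamed entry is true with probability at most $N^{-1/4}$. The probability of any accident is therefore at most
$$32N^{-1/4}\,\mathbb E\nu\le96\,sN^{-1/4}/\eta.$$
Since $K\le N^{1/8}$, this is at most $\delta$ for large $m$.

**Step 4: Many grids have the unlucky pattern.** Define a time $\tau_\ell$ and a *target* pattern for each grid $\ell$.

- If a true entry of the grid is ever named, let $\tau_\ell$ be the first time this happens. The target is $b^e$, where $e$ is the first cell whose true entry is named then.
- Otherwise let $\tau_\ell=\bar t$. The target is the pattern that Lemma 3(c) supplies for bidder 1's final bundle, which is part of $h_{\bar t}$.

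Each $\tau_\ell$ is a stopping time for the filtration generated by $(Y,h_t)$, and the target is known at that time. A grid whose pattern equals its target contains a wasted cell or is unserved.

If there is no accident by time $\tau_\ell$, then no true entry of grid $\ell$ is marked by time $\tau_\ell$. Indeed, suppose one were marked at a time $t\le\tau_\ell$. It would be named by time $t$. But message $t$ comes from bidder 1 and leaves the conditional law of $X$ unchanged. The entry would thus be named by time $t-1<\tau_\ell$, a contradiction.

Define
$$\xi_\ell=\mathbf 1[\text{no accident by }\tau_\ell]\cdot\mathbf 1_{U_{\tau_\ell}}\cdot\bigl(\mathbf 1[B_\ell=\text{target}]-\rho\bigr).$$
The last factor equals $\rho\sum_J\pm\chi_J(z)$. Here $J$ ranges over the nonempty sets of true entries of the grid, and the signs depend on the target.

Fix $\ell\ne\ell'$, put $\tau=\max\{\tau_\ell,\tau_{\ell'}\}$, and condition on $(Y,h_\tau)$. This fixes the true entries, both targets, and whether an accident has occurred. By (R), the conditional law of $z$ is its law given the conversation alone.

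If an accident has occurred, then $\xi_\ell\xi_{\ell'}=0$. Otherwise $\xi_\ell\xi_{\ell'}$ is $\rho^2\mathbf 1_{U_\tau}$ times a signed sum of fewer than $\rho^{-2}$ functions $\chi_J(z)$. Each such $J$ has at most $32$ entries. It contains a true entry of a grid whose stopping time is $\tau$, and that entry is unmarked. By (4),
$$|\mathbb E\,\xi_\ell\xi_{\ell'}|\le\eta.$$

It follows that $\mathbb E(\sum_\ell\xi_\ell)^2\le L+\eta L^2$, and so
$$\Pr\Bigl(\Bigl|\sum_\ell\xi_\ell\Bigr|>\frac{\rho L}{4}\Bigr)\le\frac{16}{\rho^2}\Bigl(\frac1L+\eta\Bigr)\le\delta.$$
When there is no accident and the true table is never exposed, $\sum_\ell\xi_\ell$ is the number of grids that match their targets, minus $\rho L$. With Step 3, this proves the lemma. ∎

### Privacy

#### PROOF OF THEOREM 1

Choose $c>0$, depending only on $\varepsilon$, so that
$$cm\le r/8,\qquad cm\le R/2,\qquad Cc\le\delta^2\rho$$
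for all large $m$. This is possible because $m\le1536Mr$. Then $K\le N^{1/8}$, and Lemmas 2, 3 and 7 give the stated properties of the market. Fix a $(1-c)$-efficient protocol.

**Part (a).** The auctioneer lists the exposed tables if there are at most $m^2$ of them, and lists nothing otherwise.

Bidder 1, holding the bundle $T$, considers up to three candidate sets in each cell $e$:

1. the whole set $[N]$;
2. the set of $x$ for which $(e,x)$ is named, if it has at most $N^{1/2}$ elements;
3. the singleton $\{x\}$, if $x$ is the only package number with $|T_e\setminus F_x|\le r/10$.

Choosing one candidate set per cell gives at most $3^M$ boxes. She lists the points of $\mathcal C$ in those boxes whose density is at most $N^{-D}$. By Lemma 5, her list has size at most
$$3^M\cdot2MN\le2^{2r}\le2^{\delta R}\le2^{\varepsilon R_2}.$$

With probability at least $1-6\delta$, all of the following hold.

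- The conclusion of Lemma 8 holds. This fails with probability at most $2\delta$.
- At most $m^2$ tables are exposed. This fails with probability at most $k/m^2\le\delta$.
- Every cell has at most $N^{1/2}$ named entries. This fails with probability at most $MN^{-1/4}\le\delta$.
- At least $\kappa L-\delta\rho L$ cells are active. By Lemma 7(a), this fails with probability at most $\delta$.
- At most $\delta\rho L$ grids are unserved. By Lemma 3(d) and Markov's inequality, this fails with probability at most $\delta$.

Suppose they all hold. If the true table is exposed, it is on the auctioneer's list.

Otherwise there are at least $(3/4-\delta)\rho L$ wasted cells, and the served grids contain at least $\kappa L-17\delta\rho L$ active cells. Use the third candidate set in these active cells, the second in the wasted cells, and the first elsewhere. By Lemma 3(b), the resulting box contains $X$. Its density is at most $N^{-D}$, because
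$$\kappa L-17\delta\rho L+\tfrac12\bigl(\tfrac34-\delta\bigr)\rho L\ge\kappa L+\tfrac14\rho L=D.$$
So $X$ is on bidder 1's list.

Let $q_1$ and $q_2$ be the probabilities that the respective lists contain the true valuation. We have proved (a), and in particular $q_1+q_2\ge1-6\delta$.

**Part (b).** We use a form of Fano's inequality. Let $A$, $O$ and $V$ be random variables, and suppose $\Pr(A\mid V)\le2^{-h}$ except with probability $\pi$. Suppose a list determined by $O$ has at most $2^\lambda$ elements, where $\lambda\le h$, and contains $A$ with probability $q$. Then
$$I(A;O\mid V)\ge(q-\pi)(h-\lambda)-1.\tag{6}$$
To see this, consider the event that $A$ is listed and $\Pr(A\mid V)\le2^{-h}$. It has probability at least $q-\pi$. If $A$ and $O$ were drawn independently given $V$, it would have probability at most $2^{\lambda-h}$. The data processing inequality for relative entropy, applied to the indicator of this event, gives (6).

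Apply (6) with $A=z$, $O=o_A$ and $V=(X,\mathcal E)$. By Lemma 7(b) and $K\ge m^4$,
$$\alpha\ge\frac{(q_1-2^{-m^3})(K-2m^3-2\log_2m)-1}{K}\ge q_1-\delta.$$

Next apply (6) with $A=X$, $O=o_1$ and $V=(z,\mathcal E)$. If $q_2\ge\delta$, Lemma 7(c) and the list size $2^{\delta R}$ give
$$\beta\ge(q_2-\delta)\,\frac{1-6\delta}{1+6\delta}-\frac1{R_2}\ge q_2-14\delta.$$
If $q_2<\delta$, the bound $\beta\ge q_2-14\delta$ is trivial. Therefore $\alpha+\beta\ge1-21\delta\ge1-\varepsilon$. ∎

#### PROOF OF COROLLARY 1

Let $c_0$ be the constant of Theorem 1 for $\varepsilon=1/4$. Take $K=\lfloor2^{c_0m}\rfloor$ and $c=c_0/4$, and run the protocol in the market of the theorem.

The set $\mathcal E$ determines bidder 1's bundle. The hypothesis therefore gives
$$I(\theta_2;o_1\mid\theta_1,\mathcal E)\le cm\le R_2/4.$$
Thus $\beta\le1/4$, and Theorem 1(b) gives $\alpha\ge1/2$. For large $m$,
$$H(o_A)\ge R_1/2\ge(K-m^3)/2\ge2^{cm}.$$
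Hence $o_A$ takes at least $2^{2^{cm}}$ values. ∎
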